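# Identifying the Average Treatment Effect Identifies the Joint Law in Stable Models of Selection on Potential Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether auxiliary measurements can identify an average treatment effect (ATE), without identifying the joint law of the potential outcomes, when treatment is selected on both of them. We consider any model that is stable under small exponential reweightings of the observed variables and of the individual gain. Models built from exclusion restrictions on the measurements, or from additive errors with unknown means, have this property. If the ATE is locally uniformly root-$n$ estimable in such a model, then the joint law of potential outcomes, treatment and measurements is identified. More precisely, any rate faster than $n^{-(k-1)/(2k)}$ identifies the first $k$ conditional moments of the gain, and every exponent is sharp. For bounded gains and one further reweighting, identification of the ATE is already equivalent to identification of the joint law. We give two applications. The double robustness of role-reversed auxiliary calibration forces identification of the joint law wherever its assumptions are stable. For a $K$-valued outcome and two conditionally independent measurements with no assigned roles, the smallest total number of measurement categories that generically identifies the ATE is $2K+1$.

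**Keywords:** selection on gains; auxiliary measurements; joint distribution of potential outcomes; exponential tilting; minimax lower bounds.

## 1 Introduction

This paper concerns the gap between average effects and the joint distribution of potential outcomes when treatment choice depends on both outcomes. In a randomized experiment the gap is wide: the ATE is root-$n$ estimable, while the distribution of $Y_1-Y_0$ is only partially identified (Heckman et al., 1997; Fan and Park, 2010). Hoshino, Shinoda and Otsu (2026), henceforth HSO, seek the same separation under selection on gains. They use two auxiliary measurements, $S$ and $Q$, to estimate the ATE without recovering the law of $(Y_1,Y_0)$. They interpret their conditions as restrictions on the measurements rather than on selection. We ask whether restrictions of that kind can separate the two problems at all, and show that for a large class of models they cannot.

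Our argument rests on reweighting. Suppose that units are oversampled according to their treatment, their realized outcome, their gain, or the value of one measurement. This changes the outcome distribution and the selection rule, but it preserves statements such as "$S$ depends on the other variables only through $Y_1$". A model built from such statements must therefore deliver the ATE of every reweighted population. Reweighting by observables reveals the conditional mean of the gain. That conditional mean tells us how the data would look after reweighting by the gain itself. Repeating the two steps reveals the second conditional moment, then the third, and so on.

The conclusion contrasts with the literature on functionals of unidentified objects. Shadow-variable and proximal methods estimate means without identifying the full law (Miao et al., 2018; Li et al., 2023), as do general methods for inverse problems (Severini and Tripathi, 2012; Bennett et al., 2022). Guo et al. (2025) compare bridge equations with methods that recover the full law. Wu and Wang (2026) classify estimands by whether they require marginal or joint laws. Under unconfoundedness and support restrictions, Koch and Imai (2026) characterize which averages remain identified when the joint law is not. These results concern particular models. Ours is a converse that covers every stable model and every estimator, and we know of no earlier result of this form.

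The paper also differs from work that gives sufficient conditions for the joint law through factors or proxies (Carneiro et al., 2003; Shingaki and Kuroki, 2021; Shin, 2026). Our general theorems assume no factor structure, completeness or rank condition. Information about the ATE takes their place.

We make three contributions, summarized in Table 1. First, we prove that identification of the ATE and of the joint law are equivalent. Second, we determine how accurately the ATE can be estimated when some moment of the gain is unidentified. Third, we apply these ideas to role-reversed calibration and to categorical measurements.

**Table 1: Consequences of learning the ATE in a stable model.**

| Property of the ATE | Consequence | Result |
|---|---|---|
| Identified, under Assumptions 1 and 2 | Joint law identified | Theorem 1 |
| Rate $o(n^{-1/4})$ | Variance of the gain identified | Theorem 2 |
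| Rate $o(n^{-(k-1)/(2k)})$ | First $k$ moments identified; exponent sharp | Theorems 2, 3 |
| Rate $n^{-1/2}$ | Joint law identified | Theorem 2 |
| Uniform rate $n^{-1/2}$, finite supports | Joint law root-$n$ estimable | Theorem 4 |

Several tools are classical. Invariance under outcome-dependent sampling underlies case-control analysis (Prentice and Pyke, 1979). Passing from conditional means to higher moments by tilting is familiar from Tweedie's formula (Efron, 2011). Our lower bounds use the two-point method (Le Cam, 1973; Donoho and Liu, 1991), and moment matching is a known source of fractional rates in mixtures (Chen, 1995; Heinrich and Kahn, 2018).

Section 2 defines stable models. Sections 3 and 4 treat identification and estimation, and Section 5 gives the applications. The Appendix contains the proofs of Theorems 3 and 6.

## 2 Model and stability framework

Let $P$ be the law of the Euclidean vector $(Y_1,Y_0,D,S,Q,X)$, where $D\in\{0,1\}$. We observe i.i.d. copies of
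$$O=(D,Y,S,Q,X),\qquad Y=DY_1+(1-D)Y_0.$$
The gain is $\Delta=Y_1-Y_0$, and the ATE is $\tau(P)=\mathbb E_P\Delta$. Since
$$Y_1=Y+(1-D)\Delta,\qquad Y_0=Y-D\Delta,\tag{1}$$
the law of $(O,\Delta)$ determines $P$.

Write $P^O$ for the law of $O$, and $P\sim\tilde P$ when $P^O=\tilde P^O$. A model $\mathcal M$ is a set of laws. A functional is *identified* if it agrees at any two laws $P\sim\tilde P$ in $\mathcal M$. We write
$$m_j(O)=\mathbb E_P(\Delta^j\mid O),$$
and mark the corresponding objects under $\tilde P$ with a tilde.

### 2.1 Stable models

For a positive integrable weight $w$, define $dP^w=w\,dP/\mathbb E_Pw$. Let $P_{\theta,t}$ be the law obtained from
$$w=\exp(\theta^\top O+t\Delta),$$
and let $\mathcal T_r(P)=\{P_{\theta,t}:\|\theta\|\le r,\ |t|\le r\}$. Call $P$ *light-tailed* if $\mathbb E_P\exp\{a(\|O\|+|\Delta|)\}<\infty$ for some $a>0$.

**Assumption 1 (Stability).** *Every $P\in\mathcal M$ is light-tailed and satisfies $\mathcal T_r(P)\subset\mathcal M$ for some $r>0$.*

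Only a finite-dimensional family through each law is required, so parametric models may be stable. The next condition is needed for exact identification but not for the results on rates.

**Assumption 2 (Linear reweighting by the gain).** *For every $P\in\mathcal M$, the gain is bounded, and $P^{1+\varepsilon\Delta}\in\mathcal M$ for all sufficiently small $\varepsilon>0$.*

**Proposition 1 (Primitive stable models).** *Let $\mathcal M$ consist of all light-tailed laws obeying a given collection of restrictions of the following types.*

1. *Support restrictions, such as $Y_1\ge Y_0$ or $D=1\{Y_1>Y_0\}$.*
2. *$S$ is independent of all other variables given a specified subvector $V$ of $(Y_1,Y_0,D,X)$, and likewise for $Q$. With finite supports, the rank of the matrix $P(S\mid V)$ may also be specified.*
3. *$S=g(Y_1,Y_0,X)+\xi_S$ and $Q=h(Y_1,Y_0,X)+\xi_Q$, with $(g,h)$ in a given class. The errors are independent of $(Y_1,Y_0,D,X)$ and have unknown means. They may also be required to be Gaussian or mutually independent.*
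4. *Treatment follows a linear logit in $(1,Y_1,Y_0,S,Q,X)$ with unknown coefficients.*

*Then Assumption 1 holds. The submodel with bounded gains satisfies Assumptions 1 and 2.*

*Proof.* Each weight in the two assumptions has the form
$$w_0(Y_1,Y_0,D,X)\,e^{\theta_S^\top S}e^{\theta_Q^\top Q}.$$
Small reweightings preserve light tails, and positivity preserves supports. The conditional law of $S$ given the other variables is tilted by $e^{\theta_S^\top S}$, so it still depends on $V$ alone. Its matrix is multiplied on both sides by positive diagonal matrices. In case 3, the weight is a function of $(Y_1,Y_0,D,X)$ times $e^{\theta_S^\top\xi_S}e^{\theta_Q^\top\xi_Q}$, which preserves independence and normality. Finally, the odds of treatment are multiplied by $\exp(\theta_D+\theta_Y\Delta)$. □

We repeatedly use uniqueness of Laplace transforms in the following form.

**Lemma 1 (Laplace uniqueness).** *Let $f$ be a law and suppose $\int|c(o)|e^{a\|o\|}f(do)<\infty$ for some $a>0$. If $\int c(o)e^{\theta^\top o}f(do)=0$ for $\theta$ in a dense subset of a neighborhood of zero, then $c=0$ almost surely.*

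*Proof.* By continuity, the finite measures $c^+f$ and $c^-f$ have equal moment-generating functions near zero. They are therefore equal. □

## 3 Identification

The first theorem shows that, under Assumptions 1 and 2, nothing is saved by targeting only the average.

**Theorem 1 (Equivalence of the two identification problems).** *Suppose Assumptions 1 and 2 hold. Then $\tau$ is identified if and only if $P$ is identified.*

*Proof.* Suppose that $\tau$ is identified; the other direction is immediate. Take any $R\sim\tilde R$ in $\mathcal M$. For small $\theta$, the laws $R_{\theta,0}$ and $\tilde R_{\theta,0}$ belong to $\mathcal M$. They have the same observed law and the same normalizing constant. Hence $\mathbb E_R(e^{\theta^\top O}\Delta)=\mathbb E_{\tilde R}(e^{\theta^\top O}\Delta)$, and Lemma 1 gives
$$\mathbb E_R(\Delta\mid O)=\mathbb E_{\tilde R}(\Delta\mid O).\tag{2}$$

Now fix $P\sim\tilde P$ in $\mathcal M$. We construct polynomials $w_j$ in $\Delta$, of degree exactly $j$, such that $P^{w_j}$ and $\tilde P^{w_j}$ belong to $\mathcal M$ and
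$$\mathbb E_P(w_j\mid O)=\mathbb E_{\tilde P}(w_j\mid O).\tag{3}$$
Start with $w_0=1$. If (3) holds, then $P^{w_j}\sim\tilde P^{w_j}$. Applying (2) to this pair gives
$$\frac{\mathbb E_P(\Delta w_j\mid O)}{\mathbb E_P(w_j\mid O)}
=\frac{\mathbb E_{\tilde P}(\Delta w_j\mid O)}{\mathbb E_{\tilde P}(w_j\mid O)}.$$
The denominators agree, so the numerators do too. Thus (3) holds for $w_{j+1}=(1+\varepsilon_j\Delta)w_j$. For small $\varepsilon_j>0$, Assumption 2 keeps both reweighted laws in $\mathcal M$.

The $w_j$ span all polynomials, so $m_j=\tilde m_j$ for every $j$. Because the gain is bounded, its conditional laws given $O$ agree. By (1), $P=\tilde P$. □

Part of this conclusion needs no reweighting of the measurements. The next result applies to any model that leaves the law of $(Y_1,Y_0,D)$ free, whatever it assumes about the other variables given that triple.

**Proposition 2 (From marginals to the copula).** *Suppose that $P^w\in\mathcal M$ whenever $P\in\mathcal M$ and $w=1+1\{(D,Y)\in E\}$ for a Borel set $E$.*

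*(i) If the outcomes are square integrable and $\tau$ is identified, then $\mathbb EY_1$, $\mathbb EY_0$ and $\operatorname{Cov}(Y_1,Y_0)$ are identified.*

*(ii) If the marginal distributions of $Y_1$ and $Y_0$ are identified, so is the law of $(Y_1,Y_0,D)$.*

*Proof.* These weights preserve observational equivalence. Therefore, if $\mathbb E\varphi$ is identified, so is $\mathbb E[\varphi\,1\{(D,Y)\in E\}]$ for every $E$. Taking $\varphi=\Delta$ identifies $\mathbb E(\Delta\mid D,Y)$. Part (i) follows from (1) and
$$Y_1Y_0=Y^2+(1-2D)Y\Delta.$$
Taking $\varphi=1\{Y_0\in B\}$ and $E=\{1\}\times A$ identifies $P(D=1,Y_1\in A,Y_0\in B)$. The control arm is symmetric. □

**Remark 1 (Each kind of reweighting matters).** With bounded variables, each model below has a root-$n$ estimable ATE and an unidentified joint law.

- A randomized experiment is preserved by the weights of Assumptions 1 and 2 that have $\theta_Y=0$.
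- The restriction $\mathbb E(\Delta\mid O)=0$ is preserved by every weight depending only on $O$.
- The restriction $\mathbb E(S\mid Y_1,Y_0,D,Q,X)=\Delta$ is preserved by the weights with $\theta_S=0$. Here $\tau=\mathbb ES$. If $S$ is a fair sign independent of $(D,Y,Q,X)$, both $\Delta=S$ and $\Delta=0$ fit the data.

Thus Theorems 1 and 2 fail if reweighting by the realized outcome, by the gain, or by the measurements is dropped.

## 4 Estimation

We now drop Assumption 2 and allow unbounded gains. Exact identification of the ATE no longer suffices, as Theorem 3 will show, but accurate estimation does.

An estimator has *rate $a_n$ uniformly on $\mathcal N$* if
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{R\in\mathcal N}R\{|\hat\tau_n-\tau(R)|>Ma_n\}=0.$$
It has *local rate $a_n$ on $\mathcal M$* if, for each $P\in\mathcal M$, it has this rate uniformly on some $\mathcal T_r(P)$.

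We use the following form of the two-point bound. Let $H$ be the Hellinger distance between two observed laws, with $H^2=\int(\sqrt p-\sqrt{\tilde p})^2$. If $nH^2\le1/4$, the total variation distance between the two samples is at most $1/2$. Under one of the two laws, any estimator then errs by at least $|\tau-\tilde\tau|/2$ with probability at least $1/4$.

The key fact is that tilting separates the average effects one order sooner than it separates the data.

**Lemma 2 (Orders of separation).** *Let $P\sim\tilde P$ be distinct and light-tailed, with observed law $f$. There is a smallest $k\ge1$ for which $m_k\ne\tilde m_k$ with positive probability. For every sufficiently small $r>0$, there exist $\|\theta\|\le r$ and $c,C>0$ such that, for all small $t>0$,*
$$\|\rho_t-\tilde\rho_t\|_4\le Ct^k,\qquad
|\tau(P_{\theta,t})-\tau(\tilde P_{\theta,t})|\ge ct^{k-1}.\tag{4}$$
*Here $\rho_t=dP^O_{\theta,t}/df$, and norms are taken under $f$. The functions $\rho_t$, $\tilde\rho_t$ and their reciprocals are bounded in $L^4(f)$.*

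*Proof.* Let $a$ be a light-tail constant for both laws, and take $r\le a/8$. Almost every conditional law of $\Delta$ has a finite moment-generating function near zero, so it is determined by its moments. Hence $k$ is finite. By Lemma 1, we may choose $\|\theta\|\le r$ with
$$\gamma=\int e^{\theta^\top o}(m_k-\tilde m_k)\,df\ne0.$$
Define
$$G_t=e^{\theta^\top O}\mathbb E_P(e^{t\Delta}\mid O),\qquad Z(t)=\int G_t\,df,$$
so that $\rho_t=G_t/Z(t)$.

For $0\le t\le r$, conditional Jensen bounds both $\|G_t\|_4^4$ and $\|1/G_t\|_4^4$ by $\mathbb E_Pe^{4r(\|O\|+|\Delta|)}$. In particular, $Z(t)$ is bounded above and away from zero. The same holds under $\tilde P$, which proves the last assertion.

Taylor's theorem gives
$$\Big|e^{t\Delta}-\sum_{j<k}\frac{(t\Delta)^j}{j!}\Big|
\le\frac{t^k|\Delta|^k}{k!}e^{r|\Delta|}
\le(t/r)^ke^{2r|\Delta|}.$$
The conditional moments of order below $k$ agree, and $8r\le a$. Conditional Jensen therefore yields $\|G_t-\tilde G_t\|_4=O(t^k)$. It follows that $Z(t)-\tilde Z(t)=O(t^k)$, and the first bound in (4) holds.

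The functions $Z$ and $\tilde Z$ are analytic near zero, and their difference has leading term $\gamma t^k/k!$. Since $\tau(P_{\theta,t})=\frac{d}{dt}\log Z(t)$,
$$\tau(P_{\theta,t})-\tau(\tilde P_{\theta,t})
=\frac{\gamma\,t^{k-1}}{(k-1)!\,Z(0)}+O(t^k).$$
This is the second bound. □

**Theorem 2 (Rates for the ATE identify moments of the gain).** *Suppose Assumption 1 holds and some estimator of $\tau$ has local rate $a_n$ on $\mathcal M$.*

*(i) If $a_n=o(n^{-(k-1)/(2k)})$, then $m_1,\dots,m_k$ are identified.*

*(ii) If $a_n=n^{-1/2+o(1)}$, then $P$ is identified.*

*Proof.* Suppose $P\sim\tilde P$ in $\mathcal M$ first differ at order $j\le k$. Choose $r$ so small that Lemma 2 applies and the rate is uniform on $\mathcal T_r(P)\cup\mathcal T_r(\tilde P)$. For the tilted pair in that lemma,
$$H^2\le\int\frac{(\rho_t-\tilde\rho_t)^2}{\rho_t}\,df
\le\|\rho_t-\tilde\rho_t\|_4^2\,\|1/\rho_t\|_2\le Ct^{2j}.$$
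Take $t=(4Cn)^{-1/(2j)}$. Under one of the two laws, the estimator errs by at least a constant times $n^{-(j-1)/(2j)}$ with probability at least $1/4$. Since $n^{-(j-1)/(2j)}\ge n^{-(k-1)/(2k)}$, this contradicts the assumed rate and proves (i).

Under (ii), part (i) applies for every $k$. Lemma 2 then excludes distinct equivalent laws. □

For example, if a stable model leaves the variance of the gain unidentified, no estimator of the ATE has local rate faster than $n^{-1/4}$. None of these exponents can be improved.

**Theorem 3 (Sharpness).** *For every $k\ge2$ there is a model with finite supports that satisfies Assumption 1, in which $\tau$ is identified and estimable at local rate $n^{-(k-1)/(2k)}$, but $\mathbb E\Delta^k$ is not identified.*

The construction is in Appendix A.1. With finite supports, the parametric rate itself passes from the ATE to the joint law.

**Theorem 4 (Transfer of the parametric rate).** *Let $\mathcal N$ be a set of laws on a fixed finite set, with the probability of every observed cell bounded away from zero. Suppose that, for some $r>0$, an estimator of $\tau$ has rate $n^{-1/2}$ uniformly on $\mathcal N_r=\bigcup_{P\in\mathcal N}\mathcal T_r(P)$. Then*
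$$\|P-\tilde P\|\le C\|P^O-\tilde P^O\|\qquad(P,\tilde P\in\mathcal N),\tag{5}$$
*and $P$ is estimable at rate $n^{-1/2}$ uniformly on $\mathcal N$.*

*Proof.* By the two-point bound there are $M$ and $n_0$ such that any two laws in $\mathcal N_r$ satisfy $|\tau-\tilde\tau|\le2M/\sqrt n$ whenever $n\ge n_0$ and $nH^2\le1/4$. For small $H$, take the largest such $n$, or let $n\to\infty$ if $H=0$. For other $H$, use boundedness of $\tau$. This gives $|\tau-\tilde\tau|\le CH$. Observed cell probabilities are bounded below on $\mathcal N_r$, so $\tau$ is Lipschitz there in the observed law.

Fix $P,\tilde P\in\mathcal N$, and define
$$g_t(o)=\mathbb E_P[e^{t\Delta}1\{O=o\}]-\mathbb E_{\tilde P}[e^{t\Delta}1\{O=o\}].$$
The normalizing constants $Z,\tilde Z$ of $P_{\theta,t},\tilde P_{\theta,t}$ differ by at most $C\|g_t\|$, and so do their observed laws. Hence, for $\|\theta\|\le r$ and $0\le t\le r$,
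$$\Big|\sum_oe^{\theta^\top o}\,\partial_tg_t(o)\Big|
=\big|Z\tau(P_{\theta,t})-\tilde Z\tau(\tilde P_{\theta,t})\big|\le C\|g_t\|.$$
By Lemma 1, the supremum of the left side over $\theta$ is a norm of the finite vector $\partial_tg_t$. Thus $\|\partial_tg_t\|\le C\|g_t\|$, and Grönwall's inequality gives
$$\sup_{0\le t\le r}\|g_t\|\le C\|g_0\|.$$
Distinct exponentials are linearly independent, so the left side is a norm of $P-\tilde P$. This proves (5).

Finally, choose $\hat P\in\mathcal N$ to minimize, up to $n^{-1/2}$, the distance of $\hat P^O$ from the empirical law. Then $\|\hat P^O-P^O\|=O_p(n^{-1/2})$ uniformly, and (5) gives the claimed rate. □

**Remark 2 (Transformed outcomes).** The proofs of Theorems 1 and 2 use only the pair $(O,\Delta)$. They apply with $\Delta=\ell_1(Y_1,X)-\ell_0(Y_0,X)$ and then identify the law of $(O,\Delta)$. For an uncensored restricted-mean contrast, this includes the joint law of $(Y_1\wedge L,Y_0\wedge L)$.

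## 5 Applications

### 5.1 Role-reversed calibration

Call a law *calibrated* if there are square-integrable functions $q_1,b_1$ with
$$\mathbb E[D\{1+q_1(Y_1,Q,X)\}\mid Y_1,Y_0,S,X]=1,\tag{6}$$
$$\mathbb E[D\{Y-b_1(S,X)\}\mid Y,Q,X]=0,\tag{7}$$
and functions $q_0,b_0$ satisfying the same equations with $(D,Y_1,S)$ and $(1-D,Y_0,Q)$ interchanged. These are Assumptions 2 and 3 of HSO. They call $q_1,q_0$ calibrators and $b_1,b_0$ representers, and use the score
$$\Gamma_1(q,b)=D\{1+q(Y,Q,X)\}\{Y-b(S,X)\}+b(S,X).$$

Subject to integrability, (6) gives $\mathbb E\Gamma_1(q_1,b)=\mathbb EY_1$ for any $b$, and (7) gives $\mathbb E\Gamma_1(q,b_1)=\mathbb Eb_1$ for any $q$. Evaluating both at $(q_1,b_1)$ yields their double-robustness property,
$$\mathbb E\Gamma_1(q_1,b)=\mathbb E\Gamma_1(q,b_1)=\mathbb EY_1.\tag{8}$$

Call a light-tailed law $P$ *stably calibrated* if all laws in some $\mathcal T_r(P)$ are calibrated, by functions whose fourth moments under their own laws are uniformly bounded.

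Proposition 1 supplies two examples. One is the finite-rank model of HSO's Lemma 4, with overlap and finitely supported variables. There the four functions solve full-rank linear systems that vary continuously with the tilt. The other is their Gaussian selection-on-gains design, where the closed forms persist with shifted coefficients.

**Theorem 5 (Stable calibration identifies the joint law).** *Two observationally equivalent, stably calibrated laws are equal. Moreover, a stably calibrated law satisfies*
$$\mathbb E(Y_1Y_0)=\mathbb E\big[DY\,b_0(Q,X)+(1-D)Y\,b_1(S,X)\big].\tag{9}$$

*Proof.* Suppose $P\sim\tilde P$ are distinct, and take the tilted pair of Lemma 2. Let $b$ be the treated representer under $P_{\theta,t}$, and let $\tilde q$ be the treated calibrator under $\tilde P_{\theta,t}$. For any function $g$ of $O$, Hölder's inequality gives
$$\int|g|^3df\le\Big(\int|g|^4\rho_t\,df\Big)^{3/4}\Big(\int\rho_t^{-3}df\Big)^{1/4},\tag{10}$$
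and likewise with $\tilde\rho_t$. Thus $b$ and $D\tilde q$ are bounded in $L^3(f)$. Consequently $\Gamma_1(\tilde q,b)$ is bounded in $L^{3/2}(f)$ and is integrable under both tilted laws.

By (8), this one score is unbiased under both laws: its representer is correct under the first and its calibrator under the second. Hence
$$\big|\mathbb E_{P_{\theta,t}}Y_1-\mathbb E_{\tilde P_{\theta,t}}Y_1\big|
=\Big|\int\Gamma_1(\tilde q,b)(\rho_t-\tilde\rho_t)\,df\Big|\le Ct^k.$$
The same bound holds for $Y_0$. As $t\downarrow0$, this contradicts the second inequality in (4).

For (9), take $w=\exp(\theta_DD+\theta_YY)$ with small coefficients. Let $q$ be the treated calibrator under $P^w$, and let $b_1$ be the representer under $P$. Inequality (10) again ensures integrability, and
$$\mathbb E_P(wY_1)=\mathbb E_P\{w\Gamma_1(q,b_1)\}=\mathbb E_P(wb_1).$$
The first equality uses (6) under $P^w$. The second uses (7) under $P$, since $w$ is a function of $Y$ when $D=1$. Lemma 1 now gives $\mathbb E(Y_1-b_1\mid D,Y)=0$. Multiply by $(1-D)Y$, take expectations, and add the symmetric identity for $Y_0$. □

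Formula (9) obtains the covariance of the potential outcomes from the two representers already fitted for the ATE.

**Remark 3 (Calibration without stability).** The theorem does not contradict HSO's identification results, and their assumptions alone do leave the copula unidentified. Let $S,Q$ be independent fair signs, and let $D$ be a fair coin independent of $(Y_1,Y_0,S,Q)$. For $y_1,y_0\in\{-1,1\}$ and $|\kappa|<1/4$, set
$$P(y_1,y_0\mid s,q)=\tfrac14\{(1+y_1s/2)(1+y_0q/2)+\kappa y_1y_0\}.$$
These laws are observationally equivalent, and $\mathbb E(Y_1Y_0)=\kappa$. All are calibrated by $q_1=q_0=1$, $b_1=2S$ and $b_0=2Q$. The law with $\kappa=0$ belongs to the finite-rank model and is stably calibrated. By Theorem 5, none of the others is.

### 5.2 Measurements without assigned roles

The finite-rank model just mentioned requires $S$ to measure only $Y_1$ and $Q$ to measure only $Y_0$. We now let each depend arbitrarily on both.

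Omit $X$, and let the outcomes take $K\ge2$ given values. Let $S$ and $Q$ take $J_S$ and $J_Q$ values. Denote by $\mathcal C(J_S,J_Q)$ the strictly positive laws under which $S$, $Q$ and $D$ are mutually independent given $(Y_1,Y_0)$. A functional is *generically identified* if, for Lebesgue-almost every parameter value, it is constant over all observationally equivalent laws in this model.

**Theorem 6 (Number of categories needed for the ATE).** *In the model $\mathcal C(J_S,J_Q)$:*

*(i) $\tau$ is generically identified if and only if $P$ is.*

*(ii) If $J_S+J_Q\le2K$, then $\tau$ is not generically identified.*

*(iii) If $J_S\ge K+1$ and $J_Q\ge K$, or conversely, then $P$ is generically identified.*

*Hence the smallest total number of categories that generically identifies the ATE is $2K+1$.*

The proof is in Appendix A.2. A parameter count can show that a law is unidentified, but it ordinarily says nothing about one scalar functional. Part (i) turns the count into a lower bound for the ATE.

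The upper bound is linear in $K$. The standard latent-class argument treats $(S,Q,(D,Y))$ as three views of $K^2$ classes and requires their Kruskal ranks to sum to at least $2K^2+2$ (Kruskal, 1977; Allman et al., 2009). It therefore needs $J_S+J_Q\ge2K^2-2K+2$. For binary outcomes, Shingaki and Kuroki (2021) work with four-valued proxies of the response type. Theorem 6 needs one ternary and one binary measurement.

## 6 Conclusion

In a stable model, a locally uniform root-$n$ estimator of the ATE exists only if the joint law of the potential outcomes is identified. Slower rates identify a corresponding number of moments of the gain. An analysis that attains root-$n$ accuracy without the joint law must therefore use an assumption that reweighting destroys, such as randomization or a measurement known to be unbiased.

The results have limits. Theorem 2 requires uniformity over small tilts and does not constrain purely pointwise rates. For continuous outcomes, it identifies the joint law but gives no rate for estimating it. Theorem 6 is generic, and it does not classify all designs in which one measurement has fewer than $K$ categories.

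## A Additional results and proofs

### A.1 Proof of Theorem 3

Let $O=(D,Y,S,Q)$ be uniform on $\{0,1\}^4$, and put $o^*=(1,1,1,1)$. Set $\Delta=SQ$ when $O\ne o^*$. At $o^*$, let $\Delta$ be Binomial$(k,1/2)$, conditioned to be even under $P$ and odd under $\tilde P$. Define the potential outcomes by (1). The two moment-generating functions at $o^*$ satisfy
$$M(t)-\tilde M(t)=2^{1-k}(1-e^t)^k.\tag{11}$$
Let $\mathcal M$ consist of all exponential tilts of $P$ and $\tilde P$. It satisfies Assumption 1. We have $P\sim\tilde P$, and (11) shows that their values of $\mathbb E\Delta^k$ differ.

The observed probabilities of a law in $\mathcal M$ are proportional to $e^{\theta^\top o+tsq}$ for $o\ne o^*$, and to $e^{\theta^\top o^*}\mu$ at $o^*$. Here $\mu$ equals $M(t)$ or $\tilde M(t)$. The cells at zero and at the unit vectors determine $\theta$. The cell $(0,0,1,1)$ then determines $t$, and $o^*$ determines $\mu$. These maps are smooth, so the plug-in estimate of $(\theta,t,\mu)$ has error $\delta=O_p(n^{-1/2})$, uniformly on compact parameter sets.

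Select the family whose moment-generating function at $\hat t$ is closer to $\hat\mu$, and report its ATE at $(\hat\theta,\hat t)$. If the selection is correct, the error is $O(\delta)$. If it is wrong, then $|M(t)-\tilde M(t)|=O(\delta)$, and (11) gives
$$|M'(t)-\tilde M'(t)|=k2^{1-k}e^t|1-e^t|^{k-1}=O(\delta^{(k-1)/k}).$$
In both families, the ATE is the same smooth function of $\theta$, $t$, the moment-generating function and its derivative. The error is therefore $O_p(n^{-(k-1)/(2k)})$, locally uniformly. Consistency implies that $\tau$ is identified. □

### A.2 Proof of Theorem 6

Index the values of $(Y_1,Y_0)$ by cells $(i,j)$. Let $\alpha_{ij}$ and $\beta_{ij}$ be the treated and control masses of a cell. Let $u_{ij}$ and $v_{ij}$ be its probability vectors for $S$ and $Q$. The observed law consists of the tables
$$A_i=\sum_j\alpha_{ij}u_{ij}v_{ij}^\top,\qquad
B_j=\sum_i\beta_{ij}u_{ij}v_{ij}^\top.$$
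Write $F$ for the polynomial map from $\vartheta=(\alpha,\beta,u,v)$ to these tables. It preserves total mass and commutes with scaling the masses, so we drop the constraint that the total is one. The parameter space then has dimension $K^2(J_S+J_Q)$, and the space of tables has dimension $2KJ_SJ_Q$.

Each cell is a positive rank-one array in $(D,S,Q)$. In logarithmic coordinates the parameter space is therefore a vector space. Multiplication by one of our weights is a translation, and discarding categories of $S$ or $Q$ is a surjective linear map. Under either operation, preimages of null sets are null.

**Lemma 3 (Two regular solutions).** *If $J_S=J_Q=K$, there are two distinct positive parameter values with the same image under $F$, at both of which the Jacobian is nonsingular.*

*Proof.* **The case $K=2$.** Order the cells cyclically as $(1,1),(1,2),(2,2),(2,1)$. The tables $A_1,B_2,A_2,B_1$ each mix two consecutive cells. Represent a cell by $(x,y)$, where
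$$u(2)=\tfrac12+\tfrac{x}{14},\qquad v(2)=\tfrac12+\tfrac{y}{14}.$$
A table is smoothly equivalent to its mass, together with the mean $(\bar x,\bar y)$ and the cross-covariance $\gamma$ of its two-point mixing distribution.

For $h\in\{2,3\}$, place the cells at
$$(h,6),\quad(-6,h),\quad(-h,-6),\quad(6,-h).$$
Give each table mass one, with weight $6/(6+h)$ on its first cell in the cyclic order. The first table has
$$\bar x=0,\qquad\bar y=\frac{36+h^2}{6+h}=5,\qquad\gamma=\frac{6h(6-h)}{6+h}=6$$
for both values of $h$. The other tables follow by the rotation $T(x,y)=(-y,x)$. Thus the two parameter values have the same image.

Consider a tangent vector, marked by dots, that leaves every table unchanged. A mixture of $(x_1,y_1)$ and $(x_2,y_2)$ satisfies
$$(x_1-\bar x)(y_2-\bar y)=(x_2-\bar x)(y_1-\bar y)=-\gamma.$$
For the first table, differentiation gives $\dot x_2=6\dot y_1$ and $\dot y_2=\lambda\dot x_1$, where $\lambda=(5-h)/h\in\{3/2,2/3\}$. Write the displacement of the $l$th cell as $T^{l-1}\eta_l$. Rotational symmetry gives $\eta_{l+1}=\operatorname{diag}(\lambda,-6)\eta_l$. Going around the cycle yields
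$$\eta_1=\operatorname{diag}(\lambda^4,6^4)\eta_1,$$
so all displacements vanish. The masses and means then fix the weights. Both Jacobians are nonsingular.

**The case $K>2$.** Use this construction for the *core* cells $i,j\le2$, on the first two categories of each measurement. For every other cell, set $u_{ij}=e_i$, $v_{ij}=e_j$ and $\alpha_{ij}=\beta_{ij}=1$, where $e_i$ is a unit vector. The two images still agree. Suppose that all $\dot A_i$ and $\dot B_j$ vanish, and recall that the entries of each $\dot u_{ij}$ and $\dot v_{ij}$ sum to zero.

1. For $i>2$ and $s\ne i$, entry $(s,j)$ of $\dot A_i$ is $\dot u_{ij}(s)$. Hence $\dot u_{ij}=0$ for $i>2$. Symmetrically, $\dot v_{ij}=0$ for $j>2$.
2. For $i\le2$, the first two columns of $\dot A_i$ now involve only core cells. Their rows $s>2$ give $\sum_{j\le2}\alpha_{ij}\dot u_{ij}(s)v_{ij}=0$. The distinct probability vectors $v_{i1},v_{i2}$ are independent, so $\dot u_{ij}(s)=0$. Symmetrically, $\dot v_{ij}(q)=0$ for core cells and $q>2$.
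3. The upper-left $2\times2$ blocks of $\dot A_1,\dot A_2,\dot B_1,\dot B_2$ reduce to the case $K=2$. All core variations therefore vanish.
4. For $i\le2<j$, column $j$ of $\dot A_i$ is $\dot\alpha_{ij}e_i+\dot u_{ij}$. Summing its entries shows that both terms vanish. Symmetrically, $\dot v_{ij}=0$ for $j\le2<i$. Every $\dot u$ and $\dot v$ is now zero, and the remaining entries give $\dot\alpha=\dot\beta=0$.

Finally, apply one strictly positive, invertible, column-stochastic matrix $G$ to every $u_{ij}$ and $v_{ij}$. Each table $A$ becomes $GAG^\top$. This preserves equality of images and nonsingularity, and makes both parameter values positive. □

**Proof of part (i).** Suppose that $\tau$ is generically identified. Fix $\varepsilon>0$ with $1+\varepsilon\Delta>0$ on the support. Consider the countably many weights
$$e^{\theta^\top O}(1+\varepsilon\Delta)^j,\qquad\theta\text{ rational},\ j\ge0.$$
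Each preserves the model and its null sets. Thus, for almost every $P$, the ATE is constant on the observational equivalence class of every one of these reweightings. The proof of Theorem 1, with $\varepsilon_j=\varepsilon$, uses nothing more. It shows that every $\tilde P\sim P$ equals $P$. The converse is immediate.

**Proof of part (ii).** By (i), it suffices to show that $P$ is not generically identified. If $J_S+J_Q\le2K$, then
$$2KJ_SJ_Q\le\tfrac K2(J_S+J_Q)^2\le K^2(J_S+J_Q),$$
with equality throughout only when $J_S=J_Q=K$.

Outside that case, the parameter space has the larger dimension. On the open set of full measure where $F$ has maximal rank, the constant-rank theorem gives fibers of positive dimension.

If $J_S=J_Q=K$, Lemma 3 and the inverse function theorem give two disjoint open sets with the same image. Identification therefore fails on a set of positive measure.

**Proof of part (iii).** Every pair of measurement values lies in a subtable with $K+1$ categories of $S$ and $K$ categories of $Q$. Restriction to a subtable preserves observational equivalence and pulls null sets back to null sets. It thus suffices to treat $(J_S,J_Q)=(K+1,K)$.

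Write the parameter as $(\vartheta,z)$, where $\vartheta$ describes the first $K$ categories of $S$. In cell $(i,j)$, the extra category contributes $z_{ij}\alpha_{ij}v_{ij}$ to the treated table and $z_{ij}\beta_{ij}v_{ij}$ to the control table, with $z_{ij}>0$. The observed law is $(F(\vartheta),L_\vartheta z)$, where
$$L_\vartheta z=\Big(\big(\textstyle\sum_jz_{ij}\alpha_{ij}v_{ij}\big)_i,\ \big(\sum_iz_{ij}\beta_{ij}v_{ij}\big)_j\Big).$$

By Lemma 3, the Jacobian determinant of $F$ is a nonzero polynomial. Hence $F$ is a local diffeomorphism outside a null set, and preimages of null sets are null. By Sard's theorem, $F(\vartheta)$ is then a regular value for almost every $\vartheta$, so its fiber is discrete and countable. For almost every $\vartheta$, the vectors $v_{i1},\dots,v_{iK}$ are also independent for each $i$. Fix $\vartheta$ with both properties. Then $L_\vartheta$ is injective, and its range $W_\vartheta$ has dimension $K^2$.

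For each $\tilde\vartheta$ in the fiber with $W_\vartheta\not\subset W_{\tilde\vartheta}$, the set $\{z:L_\vartheta z\in W_{\tilde\vartheta}\}$ is a proper subspace. Take $z$ outside this countable union of null sets. Any observationally equivalent $(\tilde\vartheta,\tilde z)$ then satisfies $W_\vartheta\subset W_{\tilde\vartheta}$. Since $\dim W_{\tilde\vartheta}\le K^2$, the two spaces are equal.

For each cell $(i,j)$ we may therefore write $L_{\tilde\vartheta}e_{ij}=L_\vartheta y$. The left side vanishes in all treated blocks other than $i$. Independence of the $v$'s then forces $y$ to vanish outside row $i$. The control blocks other than $j$ also vanish, which forces $y=\lambda_{ij}e_{ij}$ for a scalar $\lambda_{ij}$. Consequently,
$$\tilde v_{ij}=v_{ij},\qquad(\tilde\alpha_{ij},\tilde\beta_{ij})=\lambda_{ij}(\alpha_{ij},\beta_{ij}).$$
Equality of the tables $A_i$, with the same independence, gives $\tilde\alpha_{ij}\tilde u_{ij}=\alpha_{ij}u_{ij}$. Summing entries shows that $\lambda_{ij}=1$. Hence $\tilde\vartheta=\vartheta$, and injectivity gives $\tilde z=z$.

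The set of unidentified parameters is semialgebraic, and so measurable. Fubini's theorem shows that it is null. □
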